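# How Bad Is Braess's Paradox in Wireless Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinitz and Parter showed that better technology can lower the equilibrium throughput of a wireless network in the SINR model. Adding power control to interference cancellation can cost a factor $\Theta(\log\Delta)$, where $\Delta$ is the longest link length divided by the smallest sender–receiver distance. Either technology alone costs at most a constant factor. They asked for the tight constants.

We determine the leading constant of the logarithmic loss. For a fixed path-loss exponent $\alpha>0$, threshold $\beta>1$ and maximum power $P>\beta$, the worst-case loss is $(c+o(1))\,\alpha\log_{1+\beta}\Delta$. Here $c=1/2$ for pure Nash equilibria, $c=\sqrt2$ for mixed Nash equilibria, and $c=2$ for no-regret behavior. The examples lie on a line, and the upper bounds hold in every metric space.

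For either technology alone and $\alpha\ge1$, the worst-case loss of no-regret behavior over all metric spaces lies between $4\lceil\kappa\rceil$ and $4(\kappa+1)$, where $\kappa=(2+\beta^{-1/\alpha})^\alpha$. In the plane it is $\Theta\big(\sqrt{1+\alpha/\ln(2\beta)}\big)$, with absolute constants.

## 1 Introduction

The capacity of a wireless network is the largest number of its links that can succeed at once. Better hardware cannot reduce it. When each link decides for itself whether to transmit, however, the network delivers the value of an equilibrium, and that value can fall after an upgrade. Dinitz and Parter [7] discovered this wireless form of Braess's paradox [4]. They studied interference cancellation (IC), power control (PC), their combination (PIC), and a lower SINR threshold.

Their largest loss, $\Theta(\log\Delta)$, occurs in passing from IC to PIC. For the individual upgrades they gave examples that lose a small factor, such as $3/2$ for IC, and upper bounds with unspecified constants. They left the tight constants as an open problem. We find the leading constant in the logarithmic case. In the other cases we find the constant up to an additive $4$ for general metrics, and its order of growth in the plane.

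### 1.1 Our Results

The *value* of an equilibrium is its expected number of successful links. An equilibrium of the upgraded game *loses a factor $r$* if **every** no-regret behavior of the original game has at least $r$ times its value. Our examples are stated in these terms. Our upper bounds compare with the original capacity, which is at least the value of every original equilibrium. We write $\mathrm{OPT}$ and $\mathrm{OPT}^{IC}$ for the uniform-power capacity without and with IC.

Our main result sharpens both halves of Theorem 3 of [7].

**Theorem 1.** *Fix $\alpha>0$ and $\beta>1$, and let $\Lambda=\alpha\log_{1+\beta}\Delta$. Let $c=1/2$ for pure Nash equilibria, $c=\sqrt2$ for mixed Nash equilibria, and $c=2$ for no-regret behavior. Consider the upgrade from IC to PIC.*

*(a) If $P>\beta$, then for every large $\Delta$ there is a noise-free set of links on a line, with length ratio at most $\Delta$, in which an equilibrium of the given type loses a factor $c\Lambda-O(\log\Lambda)$.*

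*(b) For every $P$, every noise level, and every set of links in a metric space with length ratio at most $\Delta$, each PIC equilibrium of the given type has value at least $\mathrm{OPT}^{IC}/(c\Lambda+O(1))$.*

*The implicit constants depend only on $\alpha$ and $\beta$, except that the one in (b) for mixed equilibria may also depend on $P$.*

So the leading constant does not depend on the geometry, but it does depend on the notion of equilibrium.

We next start from the basic game, with uniform power, no IC and threshold $\beta$. A *single upgrade* adds IC, or adds PC with $P\ge2$, or lowers the threshold to some $\beta'\in(1,\beta)$. In the first two cases we put $\beta'=\beta$.

**Theorem 2.** *Let $\alpha\ge1$ and $\kappa=(1+2\beta'^{1/\alpha})^\alpha/\beta$.*

*(a) Suppose $\kappa>1$, which always holds for IC and PC. For each single upgrade and each $\epsilon>0$, there is a set of links in a tree metric in which a mixed Nash equilibrium loses a factor $4\lceil\kappa\rceil-\epsilon$. There is another in which a pure Nash equilibrium loses a factor $\lceil\kappa\rceil-\epsilon$.*

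*(b) In every metric space, at threshold $\beta'$ and with or without IC and PC, each no-regret behavior has value at least $\mathrm{OPT}/(4(\kappa+1))$. Each pure Nash equilibrium has value at least $\mathrm{OPT}/(\kappa+1)$.*

In the plane the exponential dependence on $\alpha$ becomes a square root.

**Theorem 3.** *Let $\alpha\ge1$ and $\omega=\sqrt{1+\alpha/\ln(2\beta)}$.*

*(a) For IC, for PC, and for every $\beta'<\beta$ sufficiently close to $\beta$, there is a set of links in the plane in which a mixed Nash equilibrium loses a factor $2\omega$.*

*(b) In the plane, after any combination of the upgrades, each no-regret behavior has value at least $\mathrm{OPT}/(80\pi\omega)$.*

The IC example of [7] has $\alpha=2$ and $\beta=1.1$, and loses $3/2$. For these parameters our construction approaches a loss of $20$ in the plane and $36$ in tree metrics, and Theorem 2(b) gives an upper bound of $38.9$. Our examples exhibit one bad equilibrium of the upgraded game. The IC and threshold examples of [7] lose less, but in them all upgraded equilibria are bad.

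### 1.2 Related Work

The game is due to Andrews and Dinitz [1], and Dinitz [6] began the study of its no-regret behavior. Ásgeirsson and Mitra [2] proved that such behavior achieves a constant fraction of $\mathrm{OPT}$ in every metric space. They pass to a large subset of a feasible set on which any one sender has little effect. The same method underlies [7] and work on jamming [5], and it gives a factor $2^{O(\alpha)}$. Bodlaender and Halldórsson [3] reduced the factor to $O(\alpha^4)$ in the plane. Theorem 3 improves this to $O(\sqrt\alpha)$, which is optimal for fixed $\beta$. We follow [2] in comparing each link's play with always transmitting, but we replace the passage to a subset by a quadratic inequality.

Exponential chains of links go back to Moscibroda and Wattenhofer [9], and Avin et al. [11] used them to show the power of IC. We take two devices from [7]: blocking a chain with two signals of similar strength, and silencing a link with a short link that always succeeds. We know of no later work on the constants in the paradox.

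## 2 Preliminaries

### 2.1 The Communication Model

A link $v$ has a sender $s_v$ and a receiver $r_v$ in a metric space. Write $d_{uv}=d(s_u,r_v)$ and $d_v=d_{vv}$. The *length ratio* is $\max_v d_v/\min_{u,v}d_{uv}$. A sender $u$ using power $p_u$ has strength $P_{uv}=p_u d_{uv}^{-\alpha}$ at $r_v$. Under uniform power $p_u\in\{0,P\}$, and under PC $p_u\in\{0,1,\dots,P\}$. The noise is $\eta\ge0$.

Without IC, a transmitting link $v$ succeeds if $P_{vv}\ge\beta(\eta+\sum_{w\ne v}P_{wv})$. With IC, its receiver decodes and removes signals from the strongest down. Thus $v$ succeeds if every $u$ with $P_{uv}\ge P_{vv}$ satisfies

$$P_{uv}\ \ge\ \beta\Big(\eta+\sum_{w\ne u:\ P_{wv}\le P_{uv}}P_{wv}\Big).$$

As in the proofs of [7], signals of equal strength interfere with each other. A link that succeeds without IC also succeeds with IC, and silencing another sender never hurts it.

A set is *feasible* if all its links succeed without IC, at threshold $\beta$, when exactly these links transmit at power $P$. It is *IC-feasible* if they all succeed with IC. The largest sizes of such sets are $\mathrm{OPT}$ and $\mathrm{OPT}^{IC}$.

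### 2.2 Basic Game Theory

Each link $u$ chooses a power. Its utility $f_u$ is $1$ if it succeeds, $-1$ if it transmits and fails, and $0$ if it is silent. A *no-regret behavior* is a distribution over profiles in which no link gains in expectation by switching to a fixed action. Product distributions of this kind are the mixed Nash equilibria, and point masses are the pure ones. No-regret behaviors are exactly the limits of the $\epsilon$-regret histories of [7] as $\epsilon\to0$.

Given a no-regret behavior, let $S$ be its value, $J$ the random set of transmitting links, and $T=\mathbb E|J|$. Give each link $u$ a nonempty set of positive *test powers*. In a given profile, let $z_u$ be the fraction of these at which $u$ would fail if the other links kept their actions. The following lemma is essentially from [2, 6].

**Lemma 1.** *Every link satisfies $\mathbb Ef_u\ge0$ and $1\le\mathbb Ef_u+2\,\mathbb Ez_u$. Moreover $\sum_u\mathbb Ef_u=2S-T$, and so $S\le T\le2S$.*

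*Proof.* Silence earns $0$, and a uniformly random test power earns $1-2\mathbb Ez_u$. The expected number of failed transmissions is $T-S$. ∎

In particular, a link that would succeed with probability one at full power does transmit and succeed with probability one. A link whose transmissions never succeed is silent with probability one.

## 3 Interference Cancellation, Power Control, and the SINR Threshold

### 3.1 Networks with a Large Loss

A *$k$-star* consists of a center $o$ and $k$ links of length $1$ such that, for each of these links $v$,

$$\sum_{w\ne v}d_{wv}^{-\alpha}<1/\beta\qquad\text{and}\qquad 1\le d(o,r_v)<\beta'^{1/\alpha}.$$

Its links are feasible with room to spare. After a single upgrade, a full-power sender at $o$ makes each of them fail at every available power. Indeed, that signal is too strong to tolerate, and under IC it is not stronger than the intended signal, so it cannot be removed.

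**Lemma 2.** *Fix a single upgrade, a $k$-star with $k\ge2$, and $\epsilon>0$. There is a noise-free network in which a mixed Nash equilibrium loses a factor $4k-\epsilon$, and one in which a pure Nash equilibrium loses a factor $k-\epsilon$. If the star lies in the plane or in a tree metric, so do these networks.*

*Proof.* We attach copies of the star to a line at their centers, and call their links *victims*. Each center is also the sender of one further link, its *jammer*. Fix an integer $N$ and let $W$ be large.

Block $0$ has a star centered at $0$, whose jammer has its receiver at $W$. It also has a *guard*, a link of length $1$ whose sender is at $W+g^{-1/\alpha}W$. At this jammer's receiver, with full powers, the guard is $g$ times as strong as the intended signal. We take $g=2\beta$ for IC, $g=3/(2\beta)$ for PC, and $1/\beta<g<1/\beta'$ for a lower threshold.

For $1\le t\le N$, let $e_t\ge2$ be the number of non-victim links in earlier blocks, and put

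$$D_t=W^{t+1}\big((e_t+\tfrac12)\beta\big)^{-1/\alpha}.$$

Block $t$ has two stars, centered at $W^{t+1}\pm D_t$. Both of its jammers have their receivers at $W^{t+1}$. For sufficiently large $W$ the following hold.

- The guard always succeeds, at any power.
- A victim at full power succeeds whenever the jammer of its star is silent.
- At a jammer's receiver, all later blocks together have strength $o(1)$ relative to the jammer's full-power signal.
- At the jammers' receivers in block $t\ge1$, each earlier full-power sender has relative strength $(1+o(1))/((e_t+\frac12)\beta)$.

Consider any no-regret behavior of the original game. The guard always transmits. Since $g>1/\beta$, the jammer of block $0$ is silent, and so its victims always transmit. Suppose the guard and all victims before block $t$ always transmit. They number $1+k(e_t-1)\ge e_t+1$, so the jammers of block $t$ cannot succeed. These jammers are therefore silent, and their victims always transmit and succeed. By induction the value is at least $2kN$.

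In the upgraded game, let all victims be silent. Let the guard transmit, at power $1$ in the PC case and at full power otherwise. Let the jammer of block $0$ transmit at full power. It succeeds by the choice of $g$, because the guard is now cancelled or tolerated. Let every other jammer transmit at full power independently with probability $1/2$.

At most $e_t$ links before block $t$ transmit. Hence a jammer of block $t$ succeeds at full power if its partner is silent. If its partner transmits, it fails at every available power. So it earns $0$ and cannot earn more. Each victim would fail with probability at least $1/2$, so silence is optimal for it. This is a mixed Nash equilibrium of value $2+N/2$. The loss is at least $2kN/(2+N/2)$, which tends to $4k$.

For the pure case, use only one star and its jammer in each block $t\ge1$, with $e_t$ counted accordingly. Every original no-regret behavior has value at least $kN$. After the upgrade, the profile in which the guard and all jammers transmit as above is a pure Nash equilibrium of value $N+2$. ∎

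*Proof of Theorem 2(a).* Take $k=\lceil\kappa\rceil$ paths issuing from $o$. On each, put a receiver at distance $x\ge1$ from $o$ and its sender at distance $x+1$. Then $d_{wv}=2x+1$ for $w\ne v$. Since $k-1<\kappa$, this is a $k$-star when $x$ is slightly below $\beta'^{1/\alpha}$. Apply Lemma 2. ∎

*Proof of Theorem 3(a).* Put $k$ equally spaced receivers on the unit circle about $o$, with each sender on the same ray at radius $2$. For links $i\le k/2$ steps apart,

$$d_{wv}^2=1+8\sin^2(\pi i/k)\ge1+32i^2/k^2\ge e^{8i^2/k^2},$$

where we used $1+y\ge e^{y/4}$ on $[0,8]$. Hence $\sum_{w\ne v}d_{wv}^{-\alpha}<2/(e^{4\alpha/k^2}-1)$. So we have a $k$-star whenever $k\le2\sqrt{\alpha/\ln(1+2\beta)}$.

The previous proof also gives a $2$-star on a line whenever $\kappa>1$, which holds when $\beta'$ equals or is close to $\beta$. Let $k$ be the larger of the two sizes. Since $\ln(1+2\beta)\le2\ln(2\beta)$, we have $\omega<1+\sqrt{\alpha/\ln(2\beta)}\le k+2\le2k$. Apply Lemma 2. ∎

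For $\alpha=2$ and $\beta=1.1$, the circle with $k=5$ has $\sum_{w\ne v}d_{wv}^{-2}<0.78<1/\beta$. This gives the factor $20$ quoted in the introduction.

### 3.2 The Upper Bound in Metric Spaces

The next lemma limits how many links of a feasible set a given number of senders can disturb.

**Lemma 3.** *Let $\alpha,b\ge1$ and $\theta,\lambda>0$. Let $A$ be a set of links with radii $\rho_v\ge b\,d_v$, and let $J$ be a finite multiset of points. Suppose that every $v\in A$ satisfies*

$$\sum_{w\in A\setminus\{v\}}(\rho_v/d_{wv})^\alpha\le\theta,\qquad \sum_{z\in J}\min\{1,(\rho_v/d(z,r_v))^\alpha\}\ge\lambda .$$

*Then $|A|\le\big(1+\theta(2+1/b)^\alpha\big)|J|/\lambda$.*

*Proof.* Assume $A\neq\emptyset$. Put $x_{zv}=\max\{\rho_v,d(z,r_v)\}$, $a_{zv}=(\rho_v/x_{zv})^\alpha$ and $p_{zv}=a_{zv}/\sum_{z'}a_{z'v}$. Then $\sum_zp_{zv}=1$ and $\lambda p_{zv}\le a_{zv}\le1$.

For every $z$ we have $(\rho_v/d_{wv})^\alpha=a_{zv}(x_{zv}/d_{wv})^\alpha$. Average this identity over $z$ with weights $p_{zw}$, and sum over ordered pairs $v\ne w$. This gives

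$$\theta|A|\ \ge\ \lambda\sum_z\sum_{v\ne w}p_{zv}\,p_{zw}\,(x_{zv}/d_{wv})^\alpha. \tag{1}$$

Let $\gamma=1+1/b$. The triangle inequality gives $d_{wv}\le d_w+x_{zw}+x_{zv}\le\gamma x_{zw}+x_{zv}$. With $t=x_{zw}/x_{zv}$, it follows that

$$\frac{x_{zv}}{d_{wv}}+\frac{x_{zw}}{d_{vw}}\ge\frac1{1+\gamma t}+\frac1{1+\gamma/t}=1-\frac{\gamma^2-1}{1+\gamma^2+\gamma(t+1/t)}\ge\frac2{1+\gamma}.$$

By convexity, the $\alpha$-th powers of the two terms on the left have average at least $(1+\gamma)^{-\alpha}$. By Cauchy–Schwarz, $\sum_z(\sum_vp_{zv})^2\ge|A|^2/|J|$. Also $\sum_{z,v}p_{zv}^2\le|A|/\lambda$. So (1) yields

$$\theta(1+\gamma)^\alpha|A|\ge\lambda|A|^2/|J|-|A|,$$

which is the claim. ∎

*Proof of Theorem 2(b).* Let $A$ be a largest feasible set, and suppose first that $|A|\ge2$. Define $\rho_v$ by

$$P\rho_v^{-\alpha}=Pd_v^{-\alpha}/\beta'-\eta .$$

Then $\rho_v\ge\beta'^{1/\alpha}d_v$, and feasibility gives

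$$\sum_{w\in A\setminus\{v\}}Pd_{wv}^{-\alpha}\le Pd_v^{-\alpha}/\beta-\eta\le(\beta'/\beta)P\rho_v^{-\alpha}.$$

In particular, $\rho_v$ is finite.

Fix a profile. Call $v\in A$ *covered* if it transmits or would fail at full power. For a covered link, $\sum_{j\in J}\min\{1,(\rho_v/d_{jv})^\alpha\}\ge1$. If $v$ transmits, the term $j=v$ equals $1$. Otherwise $v$ would also fail without IC, and no sender uses power above $P$.

Apply Lemma 3 to the covered links with $\lambda=1$, $b=\beta'^{1/\alpha}$ and $\theta=\beta'/\beta$. At most $K|J|$ links are covered, where $K=\kappa+1$. This also holds when $|A|=1$, since a covered link forces $J\ne\emptyset$.

In a pure Nash equilibrium every link of $A$ is covered and $|J|=S$, so $|A|\le KS$. For no-regret behavior, Lemma 1 with test power $P$ gives

$$|A|\le2S-T+2KT\le4KS. \tag{2}$$

This completes the proof. ∎

### 3.3 The Upper Bound in the Plane

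**Lemma 4.** *Let $0<\epsilon<1$, and let $E_1,\dots,E_n$ be closed disks with a common point. Suppose that each $E_v$ has a point $s_v$ that lies in no other of the disks, and whose distance from the center of $E_v$ is at most $1-\epsilon$ times the radius. Then $n<4\pi/\sqrt\epsilon$.*

*Proof.* Assume $n\ge3$, and take the common point as the origin. No $s_v$ is the origin. Shrink each $E_v$ by a homothety centered at $s_v$ until the origin is on its boundary. This preserves the hypotheses. If the new center is $c_v$, the new radius is $|c_v|$, and

$$2s_v\cdot c_v-|s_v|^2\ge\epsilon|c_v|^2,\qquad 2s_w\cdot c_v<|s_w|^2\quad(w\ne v). \tag{3}$$

The points $y_v=s_v/|s_v|^2$ therefore satisfy $y_v\cdot c_v>1/2>y_w\cdot c_v$. So they are the vertices of a convex polygon, and $c_v$ is an outer normal at $y_v$.

Around this polygon, the angles between consecutive normals sum to at most $2\pi$. So do the angles that the edges subtend at the origin. Hence some consecutive $v,w$ satisfy

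$$\angle(c_v,c_w)+\angle(s_v,s_w)\le\delta:=4\pi/n .$$

Let $e_v=s_v/|s_v|$, $\nu_v=c_v/|c_v|$ and $t_v=|s_v|/(2|c_v|)$. By (3), $e_v\cdot\nu_v\ge t_v+\epsilon/(4t_v)\ge\sqrt\epsilon$, and likewise for $w$. Suppose that $\delta\le\sqrt\epsilon$. Then $e_w\cdot\nu_v$ and $e_v\cdot\nu_w$ are nonnegative, and by (3) their product is at most $t_vt_w$. On the other hand, $(e_v\cdot\nu_v)(e_w\cdot\nu_w)\ge t_vt_w+\epsilon/2$. Therefore

$$\epsilon/2\le(e_v\cdot\nu_v)(e_w\cdot\nu_w)-(e_w\cdot\nu_v)(e_v\cdot\nu_w)=\det(e_v,e_w)\det(\nu_v,\nu_w)\le\delta^2/4,$$

a contradiction. ∎

*Proof of Theorem 3(b).* A link that fails after any of the upgrades also fails at threshold $\beta$ without IC. We may therefore define the radii $\rho_v$ as in Section 3.2 with $\beta'=\beta$. Fix a profile, and let $A'$ be the set of covered links. Inequality (1) holds for $A'$ with $\theta=\lambda=1$.

For each transmitting sender $z$, let $E_v$ be the disk about $r_v$ of radius $2^{1/\alpha}x_{zv}$. Define a graph $G_z$ on $A'$ by joining $v$ and $w$ if $s_w\in E_v$ or $s_v\in E_w$. An independent set of $G_z$ satisfies Lemma 4 with $\epsilon=1-(2\beta)^{-1/\alpha}\ge\omega^{-2}$. So its size is at most $k_0=4\pi\omega$.

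The Motzkin–Straus theorem [10] states that, in a graph with independence number at most $k_0$, nonnegative vertex weights satisfy

$$\sum_vp_v^2+2\sum_{\{v,w\}\text{ an edge}}p_vp_w\ge\Big(\sum_vp_v\Big)^2\Big/k_0 .$$

Each edge of $G_z$ contributes at least $p_{zv}p_{zw}/2$ to (1). Summing over $z$ as before gives

$$|A'|\ge\tfrac14\big(|A'|^2/(k_0|J|)-|A'|\big).$$

Thus $|A'|\le20\pi\omega|J|$, and (2) holds with $K=20\pi\omega$. ∎

## 4 Power Control with Interference Cancellation

### 4.1 Networks with a Large Loss

The example has two chains of links, each with two jammers beside it. Under uniform power the jammers can be cancelled. Under power control each pair can block both its own chain and the opposite pair.

*Proof of Theorem 1(a).* Let $p\ge1$ be the largest integer below $P/\beta$, and let $q=P/p$. Then $\beta<q\le2\beta$. For an integer $m\ge1$, set

$$h=q\sqrt\beta,\qquad G=\frac{1-\beta^{-1/2}}{2\beta^{5/2}},\qquad g_j=G\beta(1+\beta)^{-j},\qquad R=G(1+\beta)^{-m}.$$

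These numbers satisfy

$$1>\beta(1/h+G),\qquad 1/h>\beta G,\qquad \sum_{j=1}^mg_j+R=G,\qquad g_j=\beta\Big(\sum_{i=j+1}^mg_i+R\Big). \tag{4}$$

Place two hubs $o_1,o_2$ on a line at distance $D=h^{1/\alpha}+((m+2)/R)^{1/\alpha}$. Side $i$ consists of the following links.

- There are $m$ *victims*, with receivers at $o_i$. Their senders are at distances $g_1^{-1/\alpha},\dots,g_m^{-1/\alpha}$ from $o_i$, in the direction away from the other hub.
- There are two *jammers*, with receivers at the other hub. Their senders lie between the hubs, the *near* one at distance $1$ from $o_i$ and the *far* one at distance $h^{1/\alpha}$.

At each hub, the senders of the opposite side have total strength at most $PR$. The smallest sender–receiver distance is $1$, and every link has length at most $D$. Since $\alpha\log_{1+\beta}D\le m+O(\log(m+2))$, we can choose $m=\Lambda-O(\log\Lambda)$ with $D\le\Delta$.

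Under uniform power, (4) shows that a hub can decode its near jammer, its far jammer and its $m$ victims in this order, even if every link transmits. So the victims succeed whatever the others do. Every no-regret behavior with IC therefore has value at least $2m$.

Now allow power control, and let the victims be silent. A jammer is *on* if it uses its prescribed power, which is $p$ for a near jammer and $P$ for a far one. Otherwise it is silent. We need two facts.

1. Suppose both jammers of side $i$ are on. Their strengths at $o_i$ are $p$ and $P/h=p/\sqrt\beta$, and any other signal there has strength at most $PG<P/h$. The strongest signal cannot be decoded. So every link with its receiver at $o_i$ would fail at every power.

2. Suppose at most one jammer of side $i$ is on. If there is one, it is cancelled at $o_i$, since its strength is at least $P/h>\beta PR$. If both opposite jammers are on, the far one is closer to $o_i$ and uses $q>\beta$ times the power of the near one, so both are decoded. If only one is on, it is decoded too. So every opposite jammer that is on succeeds.

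Suppose that the two sides act independently, and that on each side both jammers are on with probability exactly $1/2$. By these facts each jammer earns $0$, and no link can earn more than $0$ by deviating. There are two ways to arrange this.

- Switch each pair on or off together, by a fair coin. This is a no-regret behavior of value $4\cdot\frac12\cdot\frac12=1$. It loses a factor $2m$.
- Switch each jammer on independently with probability $1/\sqrt2$. This is a mixed Nash equilibrium of value $4\cdot\frac1{\sqrt2}\cdot\frac12=\sqrt2$. It loses a factor $\sqrt2\,m$.

Finally, delete the links of side $2$. Every no-regret behavior with IC now has value at least $m$. With PIC, switching on the two remaining jammers is a pure Nash equilibrium of value $2$. It loses a factor $m/2$. ∎

### 4.2 The Structure of IC-Feasible Sets

We now show that these examples are asymptotically the worst. If $\alpha<1$, replace the metric $d$ by the metric $d^\alpha$ and the exponent by $1$. This changes neither the game nor $\Lambda$, so we may assume $\alpha\ge1$. Implicit constants depend only on $\alpha$ and $\beta$.

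Fix an IC-feasible set $A$, and put $b=\beta^{1/\alpha}>1$. If $u,v,w\in A$, $w\ne u$ and $d_{uv}\le d_v$, then $r_v$ decodes the stronger of $u$ and $w$ in the presence of the other. Hence

$$\max\{d_{uv},d_{wv}\}\ge b\,\min\{d_{uv},d_{wv}\}. \tag{5}$$

**Lemma 5.** *Let $v\in A$ and $0<x\le1\le M$. The number of $u\in A$ with $d_{uv}\le Md_v$ and $d_u+d_{uv}\ge xd_v$ is at most $\alpha\log_{1+\beta}(1/x)+M^\alpha+O(1)$.*

*Proof.* Senders with $d_v<d_{uv}\le Md_v$ are not cancelled at $r_v$. Each has at least $M^{-\alpha}$ times the strength of $v$, so there are at most $M^\alpha$ of them.

List the remaining links to be counted as $u_1,\dots,u_m$, by increasing distance of their senders from $r_v$. Assume $m\ge2$. By (5) at the receiver of $u_2$, and the triangle inequality,

$$(1-1/b)\,d_{u_2}\le d(s_{u_1},s_{u_2})\le2d_{u_2v}.$$

Thus $xd_v\le d_{u_2}+d_{u_2v}=O(d_{u_2v})$.

Let $Q_i=\sum_{j\ge i}d_{u_jv}^{-\alpha}$. Decoding at $r_v$ gives $d_{u_iv}^{-\alpha}\ge\beta Q_{i+1}$, so $Q_i\ge(1+\beta)Q_{i+1}$ and $Q_2\le2d_{u_2v}^{-\alpha}$. Since $Q_m\ge d_v^{-\alpha}$, we get $(1+\beta)^{m-2}\le Q_2/Q_m=O(x^{-\alpha})$. ∎

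**Lemma 6.** *For each $M\ge1$ there is a constant $C(\alpha,\beta,M)$ such that, for every point $z$, at most $C(\alpha,\beta,M)$ links $u\in A$ satisfy $d_u/M\le d(z,r_u)\le Md_u$.*

*Proof.* Let $U$ be the set of these links, and let $v$ be the longest. Every $u\in U$ has $d(s_u,z)\le(M+1)d_u$, and hence $d_{uv}\le(2M+1)d_v$. Choose $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)<b$, and put $x=\delta/(M(M+1))$.

If $u\in U$ has $d_u<xd_v$, then $d(s_u,z)\le\delta\,d(z,r_v)$. So $d_{uv}$ lies between $(1-\delta)d(z,r_v)$ and $(1+\delta)d(z,r_v)$. If there are at least two such links, (5) shows that all of them have $d_{uv}>d_v$.

Therefore all but at most one $u\in U$ satisfy $d_u+d_{uv}\ge xd_v$. Apply Lemma 5 with $2M+1$ in place of $M$. ∎

The constant $\sqrt2$ comes from the following inequality.

**Lemma 7.** *If $Y$ is a sum of independent indicator variables with mean $\mu\le\sqrt2$, then $\Pr[Y\ge2]\le\mu/(2\sqrt2)$.*

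*Proof.* Hoeffding [8] showed that, for a fixed number of indicators and a fixed mean, the expectation of any function of $Y$ is maximized when all success probabilities outside $\{0,1\}$ are equal. If some probability is $1$, the union bound gives $\Pr[Y\ge2]\le\mu-1\le(1-1/\sqrt2)\mu$, which suffices. So let $Y$ be binomial with $k\ge2$ trials, and write $F(\mu)=\Pr[Y\ge2]$.

For $k=2$ we have $F(\mu)/\mu=\mu/4\le1/(2\sqrt2)$. For $k=3$ we have $F(\mu)/\mu=\mu/3-2\mu^2/27\le\sqrt2/3-4/27<1/(2\sqrt2)$.

For $k\ge4$, put $m=k-1$ and $y=m\mu/k\le\mu$. Then $F'(\mu)=y(1-y/m)^{m-1}$. As a function of $y$, this increases up to $y=1$ and then decreases. For $y\le1$, the expansion

$$(m-1)\ln(1-y/m)=-y+\sum_{i\ge1}m^{-i}\Big(\frac{y^i}i-\frac{y^{i+1}}{i+1}\Big)$$

shows that $(1-y/m)^{m-1}\le(1-y/3)^2$. Hence $F'(\mu)\le\varphi(\min\{\mu,1\})$, where $\varphi(y)=y(1-y/3)^2$. This upper bound is nondecreasing in $\mu$, so $F(\mu)/\mu$ is at most its average over $[0,\sqrt2]$. That average is

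$$\frac1{\sqrt2}\Big(\frac{11}{36}+\frac49(\sqrt2-1)\Big)<\frac1{2\sqrt2},$$

as required. ∎

### 4.3 The Upper Bound

We split $A$ into clusters of at most $\Lambda+O(1)$ links. Distant transmitters block few links in total, and blocking a whole cluster takes two transmitters close to it.

*Proof of Theorem 1(b).* Let $A$ be a largest IC-feasible set, and fix an equilibrium of the PIC game with value $S$.

**Clusters.** Let $B_v$ be the closed ball of radius $d_v$ about $r_v$. Scan $A$ in order of nonincreasing length. Make $v$ a *leader* if $B_v$ is disjoint from the balls of all earlier leaders. Otherwise assign $v$ to an earlier leader whose ball meets $B_v$. Let $H$ be the set of leaders, and let $A_v$ consist of the leader $v$ and the links assigned to it.

Every $u\in A_v$ satisfies $d_{uv}\le2d_u+d_v\le3d_v$ and $d_u\ge d_v/\Delta$. So Lemma 5 gives

$$|A_v|\le\Lambda+O(1). \tag{6}$$

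No leader's sender lies in another leader's ball, so no leader needs to cancel another. Hence $H$ is feasible without IC, and Theorem 2(b) gives $|H|=O(S)$.

**Distant transmitters.** Fix a profile. For a leader $v$, let $n_v$ be the number of transmitting senders in $B_v$. The balls are disjoint, so $\sum_vn_v\le|J|$. Define

$$F_v=\sum_{j\in J:\ s_j\notin B_v}(d_v/d_{jv})^\alpha,\qquad x_v=\tfrac12\big(16\beta^3(1+F_v)\big)^{-1/\alpha}.$$

Call $u\in A_v$ *sheltered* if $d_u+d_{uv}<x_vd_v$. Let $X_v$ be the number of links of $A_v$ that are not sheltered. By Lemma 5, $X_v\le\log_2(1+F_v)+O(1)$.

For an integer $t\ge0$, apply Lemma 3 to the leaders with $F_v\ge2^t$, taking $\rho_v=d_v$, $b=\theta=1$ and $\lambda=2^t$. There are at most $(1+3^\alpha)2^{-t}|J|$ such leaders. Since $\log_2(1+F_v)\le1+|\{t\ge0:F_v\ge2^t\}|$, summing gives $\sum_vX_v=O(|H|+|J|)$. By Lemma 1,

$$\mathbb E\sum_{v\in H}X_v=O(S). \tag{7}$$

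A sheltered link $u$ has $d(r_u,r_v)<d_v/2$. Hence $d_{ju}\ge d_{jv}/2$ whenever $s_j\notin B_v$. Also $\eta\le Pd_v^{-\alpha}$, because $v$ succeeds in $A$. So at $r_u$, the noise and all signals from outside $B_v$ total at most

$$2^\alpha(1+F_v)Pd_v^{-\alpha}=\frac{P(x_vd_v)^{-\alpha}}{16\beta^3}\le\frac{Pd_u^{-\alpha}}{16\beta^3}. \tag{8}$$

**Nearby transmitters.** Let a sheltered link $u$ try a power $p\ge P/(8\beta^2)$, and write $\sigma=pd_u^{-\alpha}$. The total in (8) is at most $\sigma/(2\beta)$. So $u$ succeeds if no other sender in $B_v$ transmits.

Suppose exactly one other sender in $B_v$ transmits, with strength $I$ at $r_u$. If $I\le\sigma/(2\beta)$, then $u$ succeeds without cancellation. If $I\ge2\beta\sigma$, then $u$ cancels this signal and succeeds. So $u$ can fail only if

$$\sigma/(2\beta)<I<2\beta\sigma. \tag{9}$$

Write $Z_v=\sum_{u\in A_v}z_u$, with $z_u$ as in Lemma 1. First let $P$ be the only test power. A single nearby transmitter $j$ uses a power between $1$ and $P$, so (9) implies $1/(2\beta P)<(d_{ju}/d_u)^\alpha<2\beta$. By Lemma 6, this holds for at most $C_P$ links $u$, where $C_P$ depends only on $\alpha$, $\beta$ and $P$. Hence

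$$Z_v\le X_v+C_P+|A_v|\,\mathbf 1[n_v\ge2]. \tag{10}$$

We can remove the dependence on $P$ as follows. If $P<4\beta^2$, then $C_P=O(1)$. If $P\ge4\beta^2$, use the two test powers $P$ and $\lfloor P/(4\beta^2)\rfloor\ge P/(8\beta^2)$. Their intervals (9) are disjoint, so a sheltered link has $z_u\le1/2$ when $n_v=1$. In both cases we have test powers for which

$$Z_v\le X_v+O(1)+|A_v|\,n_v/2 .$$

Sum over the leaders and use (6), (7), $|H|=O(S)$ and $T\le2S$. We obtain

$$\mathbb E\sum_{u\in A}z_u\le\Lambda T/2+O(S). \tag{11}$$

**Pure Nash equilibria.** Here $T=S$, and every silent link has $z_u=1$. By (11),

$$|A|\le S+\sum_{u\in A}z_u\le(\Lambda/2+O(1))S .$$

**No-regret behavior.** Lemma 1 and (11) give

$$|A|\le S+\Lambda T+O(S)\le(2\Lambda+O(1))S .$$

**Mixed Nash equilibria.** Use the single test power $P$, and let $\mu_v=\mathbb En_v$. We claim that every leader satisfies

$$|A_v|\le\frac{\mu_v|A_v|}{\sqrt2}+\sum_{u\in A_v}\mathbb Ef_u+2\,\mathbb EX_v+2C_P .$$

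This is immediate if $\mu_v\ge\sqrt2$. Otherwise Lemma 7 applies, because $n_v$ is a sum of independent indicators. It gives $2\Pr[n_v\ge2]\le\mu_v/\sqrt2$, and the claim follows from Lemma 1 and (10).

Now sum over the leaders, using (6), (7) and $\sum_v\mu_v\le T\le2S$. The result is $|A|\le(\sqrt2\Lambda+O(1+C_P))S$. ∎

## 5 Conclusion

When $P>\beta$, adding power control to interference cancellation costs in the worst case $1/2$, $\sqrt2$ or $2$ times $\alpha\log_{1+\beta}\Delta$, up to lower-order terms, according to the notion of equilibrium. For either technology alone and $\alpha\ge1$, the worst-case loss is now known up to an additive $4$ in general metrics, and up to an absolute factor in the plane.

Several questions remain open. The two halves of Theorem 1 differ by an additive $O(\log\log\Delta)$, and our examples do not cover $2\le P\le\beta$. We have not found the exact planar constant for a single upgrade. We also do not know how large the loss can be if every equilibrium of the upgraded game is required to be bad.
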